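\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{Identifiability of the IRT-MPT Naming Model on Incomplete Designs and the Szemer\'edi--Trotter Threshold\\ Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

Errors in picture naming are used to locate the stage of word production that is impaired in aphasia. The IRT-MPT model for the Philadelphia Naming Test does this by combining item response theory with a multinomial processing tree. Womack et al.\ (2023) showed that the model is not identifiable on a complete table of $T$ respondents and $K$ items. Their examples require all respondents, or all items, to be tied in the phonological process. We determine how far such examples extend when only part of the table is observed.

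A connected design identifies the model at every parameter vector without ties if and only if it cannot be drawn as incidences between distinct points and distinct lines in the real plane. Hence the largest connected design that fails has on the order of $(TK)^{2/3}+T+K$ cells, and recognizing the designs that succeed is $\forall\mathbb R$-complete.

We then consider bounded parameters whose phonological abilities and difficulties are spread out at resolution $1/L$. The fraction $h$ of the table that guarantees identification of the model's global parameter has exact order $L^{-2/3}$. For every $\gamma>0$ and $h\ge C_\gamma L^{-2/3+\gamma}$, the worst-case information about this parameter lies between constant multiples of $h^{5+\gamma}TK$ and $h^5TK$. The upper bound comes from a design that matches items to ability.

\section{Understanding the Problem}

The Philadelphia Naming Test (PNT) asks a person with aphasia to name pictures of everyday objects. In the IRT-MPT model of \citet{walker}, each answer falls into one of eight categories, according to which of several latent processes succeed. The fitted abilities are read as a description of the damage, so it matters whether the data determine them.

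\citet{womack} examined this question when every respondent answers every item. They reduced the ambiguity to one scalar $\eta$, which rescales $1-\psi_8$ for a global probability $\psi_8$. They then exhibited different parameter vectors with the same distribution. In these vectors, all respondents or all items are tied in the process \emph{Phon}. They also showed that the ties are forced: two respondents with different \emph{Phon} abilities, who both answer two items with different \emph{Phon} difficulties, already give $\eta=1$.

The PNT is also administered in short and adaptive forms \citep{short,cat}, and then only part of the table is seen. We ask how large that part can be while a counterexample with no ties survives. Comparing the number of cells with the number of parameters suggests an answer of order $n$ when $T=K=n$. The argument with two respondents and two items bounds the answer only by order $n^{3/2}$, the largest size of a design with no complete $2\times2$ subtable. The answer turns out to be of order $n^{4/3}$.

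Theorem \ref{thm:exact} gives the reason: the connected designs that admit such a counterexample are exactly those that can be drawn with points and lines. The two parameter vectors that we construct even exchange every respondent's abilities in two different processes, \emph{Phon} and \emph{LexPhon}. Theorem \ref{thm:quant} treats bounded, well-spread parameters. It locates the density at which $\psi_8$ becomes identified on every design, and it bounds the information that a single administration carries above that density. Both theorems are worst-case statements about designs fixed in advance. We do not claim that the exceptional vectors have positive Lebesgue measure.

For the Rasch model alone, the relevant property of an incomplete design is connectedness \citep[see][]{fischer}. The parameter $\psi_8$ acts like a guessing parameter, and identification with guessing was studied by \citet{maris} and \citet{sanmartin}. Geometry enters the related problem of generic low-rank matrix completion through rigidity theory \citep{singer}. The closest mathematical precedent that we know is the correspondence between point--line incidences and equal entries of totally positive matrices \citep{farber}. We know of no earlier characterization of identifying designs for the present model. The incidence and complexity theorems that we use are due to others and are stated where they are needed.

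\section{Model Architecture}

The processes $s=1,3,4,5,6$ are \emph{Attempt}, \emph{LexSem}, \emph{LexPhon}, \emph{LexSel} and \emph{Phon}. Respondent $t$ succeeds at process $s$ on item $k$ with probability $\psi_{stk}$, where
\[
\log\frac{\psi_{stk}}{1-\psi_{stk}}=\theta_{ts}-\delta_{ks}+\beta_s,
\qquad \sum_t\theta_{ts}=\sum_k\delta_{ks}=0 .
\]
Equivalently, the odds are a positive function of $t$ times a positive function of $k$. The remaining probabilities are $\psi_{2t}$, $\psi_{7k}$ and $\psi_8$, all in $(0,1)$. We write $\omega$ for the whole parameter vector. It has \emph{no ties} if each of the vectors $\boldsymbol\theta_{\cdot s}$, $\boldsymbol\delta_{\cdot s}$, $\boldsymbol\psi_{2\cdot}$ and $\boldsymbol\psi_{7\cdot}$ has pairwise distinct entries.

A \emph{design} is a set $E$ of cells $(t,k)$, viewed as a bipartite graph on all $T$ respondents and $K$ items. One response is observed in each cell of $E$, independently, and $P^E_\omega$ is the joint law. Two vectors are \emph{equivalent on $E$} if they give the same law. The design \emph{identifies} $\omega$ if no other vector is equivalent to $\omega$ on $E$.

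A design is \emph{realizable} if there are $T$ distinct points and $K$ distinct lines in $\mathbb R^2$ such that point $t$ lies on line $k$ for every $(t,k)\in E$. Additional incidences are allowed.

For the quantitative results, fix a small $\kappa>0$ and an integer $1\le L\le\min(T,K)$. Let $\Omega_L$ be the set of $\omega$ with the following two properties.
\begin{enumerate}
\item All success probabilities lie in $[\kappa,1-\kappa]$.
\item Every interval of length $\ell\ge1/L$ contains at most $\ell T/\kappa$ of the abilities $\theta_{t6}$ and at most $\ell K/\kappa$ of the difficulties $\delta_{k6}$.
\end{enumerate}
The second property bounds the histograms with bin width $1/L$. It is vacuous when $L=1$, which allows the complete ties of \citet{womack}. For $0<h\le 1$, define the worst-case information about $\psi_8$ by
\[
\cI(h)=\inf\left\{\frac{\KL(P^E_\omega\,\|\,P^E_{\omega'})}{(\psi_8-\psi_8')^2}:\ |E|\ge hTK,\ \ \omega,\omega'\in\Omega_L,\ \ \psi_8\ne\psi_8'\right\}.
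\]
The letters $c,C$ denote positive constants that depend at most on $\kappa$ and may change from line to line. The constants $c_\gamma,C_\gamma$, and those implied by $\lesssim$ and $\asymp$, may also depend on an exponent $\gamma$ when one is present.

\section{Basic probability equations}

Suppressing $t$ and $k$, the tree assigns the following probabilities to the response categories:
\begin{align*}
P(\mathsf{NA})&=1-\psi_1, &
P(\{\mathsf{AN},\mathsf U,\mathsf S\})&=\psi_1(1-\psi_2\psi_3),\\
P(\mathsf S)&=\psi_1\psi_2(1-\psi_3)\psi_6, &
P(\mathsf{AN})&=\psi_1(1-\psi_2\psi_3)(1-\psi_6)(1-\psi_8),\\
P(\mathsf C)&=\psi_1\psi_2\psi_3\psi_4\psi_5\psi_6, &
P(\mathsf M)&=\psi_1\psi_2\psi_3\psi_4(1-\psi_5)\psi_6,\\
P(\mathsf N)&=\psi_1\psi_2\psi_3(1-\psi_6)(1-\psi_7).
\end{align*}
The category $\mathsf F$ receives the rest. As in \citet{womack}, the law of a cell determines, and is determined by, the seven quantities
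\begin{equation}\label{eq:seven}
\begin{gathered}
\psi_1,\qquad \psi_5,\qquad \psi_4\psi_6,\qquad \psi_2\psi_3,\qquad \frac{(1-\psi_3)\psi_6}{\psi_3},\\
(1-\psi_6)(1-\psi_7),\qquad q=(1-\psi_6)(1-\psi_8).
\end{gathered}
\end{equation}
For two vectors $\omega$ and $\omega'$, let $w$ and $w'$ be the \emph{Phon} odds in a cell, and put
\[
\eta=\frac{1-\psi_8}{1-\psi_8'},\qquad \lambda=1-\eta=\frac{\psi_8-\psi_8'}{1-\psi_8'} .
\]
Since $1-\psi_6=1/(1+w)$, we have
\begin{equation}\label{eq:q}
q-q'=\frac{1-\psi_8'}{(1+w)(1+w')}\,(\eta w'-w-\lambda).
\end{equation}

\section{Identifiability on a design at a high level}\label{sec:high}

Suppose that $\omega$ has distinct \emph{Phon} abilities and distinct \emph{Phon} difficulties. Let $\omega'$ be any vector equivalent to it on $E$. Associate with respondent $t$ and item $k$ the point and the line
\[
\bigl(e^{\theta_{t6}},e^{\theta'_{t6}}\bigr),
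\qquad
\bigl\{(\xi,\zeta):\ \eta e^{\beta_6'-\delta'_{k6}}\,\zeta-e^{\beta_6-\delta_{k6}}\,\xi=\lambda\bigr\}.
\]
By \eqref{eq:q}, the point lies on the line whenever $(t,k)\in E$. The points have distinct first coordinates. If $\lambda\neq0$, the lines cross the horizontal axis at the distinct values $-\lambda e^{\delta_{k6}-\beta_6}$. Thus $\psi_8'\ne\psi_8$ forces $E$ to be realizable.

If $\psi_8'=\psi_8$, then $q$ determines $\psi_6$ in every cell of $E$. The other quantities in \eqref{eq:seven} then determine $\psi_1,\psi_5,\psi_4,\psi_3,\psi_2$ and $\psi_7$ there. In particular,
\[
\theta_{ts}-\theta'_{ts}+\beta_s-\beta_s'=\delta_{ks}-\delta'_{ks}\qquad\text{for all }(t,k)\in E .
\]
On a connected design both sides are constant, and the centering constraints give $\omega'=\omega$.

Realizability is therefore necessary for a counterexample on a connected design. For sufficiency we must match all seven quantities at once. Processes $3$ and $4$ must keep their Rasch form, and $\psi_2$ must not depend on the item.

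\section{The details of the counterexamples}

\subsection{Assuming $A_t+B_k=U_tV_k$ in the observed cells}\label{sec:lift}

Give each respondent a pair $(A_t,U_t)$ and each item a pair $(B_k,V_k)$, in the compact region
\[
\cK:\qquad A,U,B,V\in[\tfrac12,20],\qquad A\le2.9\,U,\qquad V\ge3.1 .
\]
The equation $A_t+B_k=U_tV_k$ says that the point $(U_t,A_t)$ lies on the line with slope $V_k$ and intercept $-B_k$. Put $m_t=A_t/(3U_t)$ and $v_k=3/V_k$, both of which lie in $(0,1)$.

Choose any $0<\psi_8'<\psi_8<1$, so that $\eta,\lambda\in(0,1)$. Define the other parameters as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
 & $\omega$ & $\omega'$\\
\midrule
odds of $\psi_{6tk}$ & $\lambda A_t/B_k$ & $\lambda U_tV_k/(\eta B_k)$\\
odds of $\psi_{4tk}$ & $U_tV_k/B_k$ & $A_t/(2B_k)$\\
odds of $\psi_{3tk}$ & $m_t(1-v_k)/(1-m_t)$ & $(1-v_k)/\bigl(v_k(1-m_t)\bigr)$\\
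odds of $\psi_{1tk}$ and of $\psi_{5tk}$ & $A_t/B_k$ & $A_t/B_k$\\
$\psi_{2t}$ & $m_t$ & $m_t^2$\\
$1-\psi_{7k}$ & $\eta v_k$ & $v_k$\\
\bottomrule
\end{tabular}
\end{center}
Each of the odds is a respondent factor times an item factor, so both columns belong to the model. After centering, the first two rows give
\begin{equation}\label{eq:swap}
(\boldsymbol\theta'_{\cdot6},\boldsymbol\delta'_{\cdot6})=(\boldsymbol\theta_{\cdot4},\boldsymbol\delta_{\cdot4}),
\qquad
(\boldsymbol\theta'_{\cdot4},\boldsymbol\delta'_{\cdot4})=(\boldsymbol\theta_{\cdot6},\boldsymbol\delta_{\cdot6}).
\end{equation}
Now fix a cell with $A+B=UV$, and write $r=UV/A=1/(mv)$.

\subsubsection{Implications for $\psi_{6tk}$, $\psi_{7k}$ and $\psi_8$}
Using $\lambda+\eta=1$, we find
\[
\psi_6=\frac{\lambda A}{\lambda A+B},\qquad
\psi_6'=\frac{\lambda UV}{\lambda A+B}=r\psi_6,\qquad
1-\psi_6'=\eta(1-\psi_6).
\]
Since $1-\psi_7=\eta(1-\psi_7')$ and $1-\psi_8=\eta(1-\psi_8')$, the last two quantities in \eqref{eq:seven} agree.

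\subsubsection{Implications for $\psi_{4tk}$}
Here $\psi_4=UV/(A+2B)$ and $\psi_4'=A/(A+2B)=\psi_4/r$. Hence $\psi_4'\psi_6'=\psi_4\psi_6$.

\subsubsection{Implications for $\psi_{3tk}$ and $\psi_{2t}$}
The odds of $\psi_3'$ are $r$ times those of $\psi_3$, so $(1-\psi_3)\psi_6/\psi_3$ is unchanged. Moreover,
\[
\psi_3=\frac{m(1-v)}{1-mv},\qquad \psi_3'=\frac{1-v}{1-mv},
\]
so $\psi_2'\psi_3'=\psi_2\psi_3$. As $\psi_1$ and $\psi_5$ are unchanged, the cell has the same law under $\omega$ and $\omega'$.

\subsection{Removing ties}

Call $A,U,A/U$ the \emph{ratios} of a point, and $B,V,B/V$ the ratios of a line. Up to centering, every respondent or item parameter in the table is a smooth function of one ratio, with nonvanishing derivative. Distinct ratios therefore give vectors with no ties. By compactness, ratios that differ by at least $\varepsilon$ give parameters that differ by at least $c\varepsilon$.

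We separate the ratios by a random projective map. Write
\[
P=(A,U,1),\qquad Q=(1,-V,B),\qquad\text{so that}\qquad P\cdot Q=A+B-UV .
\]
Start with points and lines in the box
\[
\cK_0:\qquad A\in[1,11],\qquad U,V\in[4,5],\qquad B\in[14,15],
\]
which lies in the interior of $\cK$. Let $g$ be uniformly distributed on a fixed small cube of $3\times3$ matrices around the identity. Replace $P$ by $gP$ and $Q$ by $g^{-\top}Q$, and rescale each to the displayed form. This preserves incidences. If the cube is small enough, the results stay in $\cK$.

\begin{lemma}\label{lem:ties}
Let $P\ne P'$ be points of $\cK_0$. The probability that their images are within $\varepsilon$ of each other in some ratio is at most $C\varepsilon/|P-P'|$, where $C$ is absolute. The same holds for lines.
\end{lemma}

\begin{proof}
Each ratio is a quotient of two coordinates. Up to sign, the difference of two ratios is therefore one coordinate of
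\[
gP\times gP'=\det(g)\,g^{-\top}(P\times P'),
\]
divided by a number of order one. The matrix $g^{-\top}$ has bounded support and bounded density. Hence each coordinate of $g^{-\top}z$ has density at most $C/|z|$. Finally, $|P\times P'|\ge|P-P'|$, because both vectors have last coordinate $1$. For lines, exchange $g$ and $g^{-\top}$ and use the first coordinate.
\end{proof}

\subsection{Pulling the exact results together}

\begin{theorem}\label{thm:exact}
Let $E$ be a design.
\begin{enumerate}
\item[(a)] Suppose that $E$ is not realizable, and that $\omega$ has distinct \emph{Phon} abilities and distinct \emph{Phon} difficulties. Then every vector equivalent to $\omega$ on $E$ has the same $\psi_8$. If $E$ is also connected, it identifies $\omega$.
\item[(b)] Suppose that $E$ is realizable. For any prescribed $0<\psi_8'<\psi_8<1$, there are vectors $\omega,\omega'$ with no ties that are equivalent on $E$ and satisfy \eqref{eq:swap}.
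\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) was shown in Section \ref{sec:high}. For (b), rotate a realization so that no line is vertical. Let its points be $(\xi_t,\zeta_t)$ and its lines be $\zeta=a_k\xi+b_k$. Set
\begin{align*}
U_t&=4.5+\varepsilon\xi_t, & A_t&=5.75+4.5\,\varepsilon\xi_t+\varepsilon^2\zeta_t,\\
V_k&=4.5+\varepsilon a_k, & B_k&=14.5+4.5\,\varepsilon a_k-\varepsilon^2b_k .
\end{align*}
Then $A_t+B_k-U_tV_k=\varepsilon^2(\zeta_t-a_k\xi_t-b_k)$. For small $\varepsilon>0$ this is a realization inside $\cK_0$. By Lemma \ref{lem:ties}, almost every $g$ makes each ratio take distinct values. Apply Section \ref{sec:lift}.
\end{proof}

We combine this with three known results.
\begin{itemize}
\item The maximum number $\Inc(T,K)$ of incidences between $T$ distinct points and $K$ distinct lines in $\mathbb R^2$ has order $(TK)^{2/3}+T+K$. The upper bound is due to \citet{st}, and grids give the lower bound \citep[see][]{elekes}.
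\item By the Sylvester--Gallai theorem, every finite noncollinear set in $\mathbb R^2$ has a line through exactly two of its points \citep[see][]{bm}.
\item Deciding whether an explicitly given matroid of rank three is representable over $\mathbb R$ is $\exists\mathbb R$-complete \citep{kim}. That is, it is polynomial-time equivalent to deciding whether an integer polynomial in several variables has a real zero. The complementary class is $\forall\mathbb R$, which contains coNP.
\end{itemize}

\begin{corollary}
Call a connected design \emph{sound} if it identifies every vector with no ties.
\begin{enumerate}
\item[(a)] The largest connected design that is not sound has exactly $\Inc(T,K)$ cells.
\item[(b)] Suppose that $K\ge2$, every two respondents share exactly one item, and every item is given to at least three respondents. Then the design is sound, although it has no complete $2\times2$ subtable. The Fano plane is an example with $21$ cells.
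\item[(c)] Deciding whether a connected design is sound is $\forall\mathbb R$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:exact}, a connected design is sound exactly when it is not realizable.

(a) It suffices to show that a configuration with $\Inc(T,K)$ incidences is connected. Otherwise some point and some line lie in different components. Rotate the component of the point until none of its lines is parallel to a line outside it. Then translate the component so that the point lands on the chosen line, avoiding the finitely many positions where two points coincide. This adds an incidence, a contradiction.

(b) The design is connected. In a realization, the line through any two points would contain a third. All points would then be collinear, so the $K$ lines would coincide.

(c) Realizability is an existential sentence over the reals. For hardness, take a matroid of rank three and delete its loops and parallel copies. Let the respondents be its elements and the items be its flats of rank two, with membership as the design. This design is connected, and a real representation of the matroid gives a realization in a suitable affine chart.

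Conversely, take a realization. Dependent triples are collinear, since they lie in a flat. An independent triple $t_1,t_2,t_3$ is not collinear, since otherwise the different flats through $t_1,t_2$ and through $t_1,t_3$ would receive the same line. The points therefore represent the matroid.
\end{proof}

\section{The details of estimability}

The proof of Theorem \ref{thm:exact}(b) may place the abilities very close together. Also, an identified parameter may be poorly determined by one response per cell. The class $\Omega_L$ and the quantity $\cI(h)$ address both points.

\subsection{Two designs with little information}

In both examples we apply Section \ref{sec:lift} with $\psi_8=3/4$ and $\psi_8'=1/2$. All probabilities in the table are then bounded away from $0$ and $1$ by an absolute constant. The constants in this subsection are absolute, and we assume that $\kappa\le\kappa_0$ for a small absolute $\kappa_0$.

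\subsubsection{A grid design}\label{sec:grid}

We start from the grid of \citet{elekes}. Let $p=\lceil(2L)^{1/3}\rceil$, and take the points and lines
\begin{align*}
(U,A)&=(4+i/p,\ 1+j/p^2), && 0\le i<p,\quad 0\le j<10p^2,\\
(V,B)&=(4+i/p,\ 14+j/p^2), && 0\le i<p,\quad 0\le j<p^2 .
\end{align*}
These lie in $\cK_0$. The number $UV-B$ is always a multiple of $p^{-2}$ in $(1,11)$. Thus each line contains $p$ points, each point lies on at most $p$ lines, and there are $p^4$ incidences.

For each point $P$ we have $\sum_{P'\neq P}|P-P'|^{-1}\lesssim p^3$. Indeed, the points with the same $U$ contribute $O(p^2\log 2p)$. The others are at distance at least $1/p$, and $O(\varrho^2p^3)$ of them lie within distance $\varrho$, so a sum over dyadic $\varrho$ gives $O(p^3)$. The same bound holds for lines.

Apply the random map of Lemma \ref{lem:ties}. Delete every point or line that comes within $\varepsilon$ of another in some ratio. The expected number of deletions is $O(\varepsilon p^6)$. With $\varepsilon=cp^{-3}$, some $g$ therefore requires at most $p^3/2$ deletions. At least $p^4/2$ incidences remain, among at least $L$ points and at least $L$ lines.

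A random choice of $L$ remaining points and $L$ remaining lines retains, in expectation, at least $L^2/(20p^2)\gtrsim L^{4/3}$ incidences. Fix a choice that does this well. Distribute the respondents as evenly as possible among its points, and the items among its lines. Observe a cell when its point lies on its line.

Each incidence gives at least $TK/(4L^2)$ cells, so
\[
|E|\ge cL^{-2/3}TK .
\]
The two vectors in the table are equivalent on $E$. In each Rasch process, their abilities take $L$ values that are $c/L$ apart, each at most $2T/L$ times. The difficulties behave in the same way. Hence both vectors lie in $\Omega_L$.

\subsubsection{A design that matches items to ability}\label{sec:band}

Let $1/K\le h\le1$, and take
\[
U_t=4+t/T,\qquad V_k=4+k/K,\qquad A_t=U_t^2/2,\qquad B_k=V_k^2/2 .
\]
These pairs lie in $\cK$. Their ratios are $c/T$ apart for respondents and $c/K$ apart for items, so both vectors lie in $\Omega_L$.

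For each $t$, at least $hK$ items satisfy $|t/T-k/K|\le2h$. Let $E$ consist of $\lceil hTK\rceil$ such cells. Under either vector, the \emph{Phon} probability is constant on $E$ up to $O(h)$, as in an idealized tailored test. On $E$ we have
\[
A_t+B_k-U_tV_k=\tfrac12(U_t-V_k)^2\le2h^2 .
\]
The two laws of a cell would coincide if $B_k$ were replaced by $U_tV_k-A_t$. They are Lipschitz in $B_k$, so they differ by $O(h^2)$. All category probabilities are bounded below, so the divergence in each cell is $O(h^4)$. Therefore
\begin{equation}\label{eq:band}
\KL(P^E_\omega\,\|\,P^E_{\omega'})\le Ch^5TK .
\end{equation}

\subsection{Counting the cells of near agreement}

To show that no design does much worse, we need incidence bounds that tolerate errors. We use two published results.

\medskip\noindent\textbf{Pseudolines} \citep{szekely}. Take the graphs of at most $n$ piecewise linear functions on a common interval, any two of which meet at most once. They have $O(n^{4/3})$ incidences with any set of at most $n$ points.

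\medskip\noindent\textbf{The two-ends Furstenberg inequality} (\citealp[Theorem 2.1]{ww}; restated in \citealp[Theorem 1.3]{ww2}). Fix $0<\epsilon_2<\epsilon_1<1$ and $R\ge1$. Consider a family of lines with $\Delta$-separated directions, where $0<\Delta<1$. Suppose that each line $\ell$ carries a set $Y(\ell)$ of at least $\sigma/\Delta$ squares of the grid of side $\Delta$, each within distance $\Delta$ of $\ell$. Suppose that all these squares lie in one disc of radius $R$, and that no disc of radius $\Delta^{\epsilon_1}$ meets more than $\Delta^{\epsilon_2}\#Y(\ell)$ squares of any $Y(\ell)$. Then
\begin{equation}\label{eq:ww}
\sum_\ell\#Y(\ell)\le C(\epsilon_1,\epsilon_2,R)\,\Delta^{-\epsilon_1}\sigma^{-1/2}\,\#\bigcup_\ell Y(\ell).
\end{equation}
Wang and Wu state this for areas of unions of discs. To obtain \eqref{eq:ww}, replace each square by a nearby disc centered on its line, rescale by a constant, and set their free exponent to $\epsilon_1/2$.

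\begin{lemma}\label{lem:count}
Let $(x_t)$ and $(y_k)$ be increasing sequences, each with at most $n$ terms and with gaps at least $\kappa_1/n$. Suppose that $x_t,y_k,a_t,b_k\in[\kappa_1,1/\kappa_1]$ and $0<\lambda\le1$. Put
\[
G(\varepsilon)=\{(t,k):\ |1+\lambda x_ty_k-a_tb_k|\le\lambda\varepsilon\}.
\]
Then, with constants that depend only on $\kappa_1$ and on $\gamma>0$,
\[
\text{(a)}\quad |G(cn^{-2})|\le Cn^{4/3},
\qquad\qquad
\text{(b)}\quad |G(n^{-4/3})|\le C_\gamma n^{4/3+\gamma}.
\]
\end{lemma}

Part (a) is a perturbation of the known bound on equal entries of totally positive matrices \citep{farber}. Part (b) uses the standard two-ends reduction; see \citet{do} for a related use. Here the reduction is made on rows and columns together, because the tolerance is much smaller than the gaps. Both parts rely on the identity
\begin{equation}\label{eq:identity}
(1+\lambda xy)(1+\lambda x_0y_0)=(1+\lambda xy_0)(1+\lambda x_0y)+\lambda(x-x_0)(y-y_0).
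\end{equation}

\begin{proof}[Proof of (a)]
Let $M_{tk}=\log(1+\lambda x_ty_k)-\log(a_tb_k)$. For $t<t'$ and $k<k'$, identity \eqref{eq:identity} gives
\[
M_{tk}+M_{t'k'}-M_{tk'}-M_{t'k}\gtrsim\lambda n^{-2}.
\]
On $G(\varepsilon)$ we have $|M_{tk}|\lesssim\lambda\varepsilon$. Take $\varepsilon=cn^{-2}$ with $c$ small, and replace these entries by zero. All the displayed differences remain positive.

Interpolate each column of the modified matrix linearly as a function of $t$. The difference of any two columns is strictly monotone, so their graphs meet at most once. For each $(t,k)\in G(\varepsilon)$, graph $k$ passes through $(t,0)$. The pseudoline bound applies.
\end{proof}

\begin{proof}[Proof of (b)]
Write $G=G(n^{-4/3})$. It is enough to prove $|G|\lesssim n^{4/3+2\gamma}$ for $\gamma<1/10$ and large $n$. Put
\[
J=\lceil2/\gamma^2\rceil,\qquad \rho=n^{-1/J},\qquad \tau=n^{-1/J^2}.
\]

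\emph{Step 1: choosing a scale.} Call a subgraph of $G$ \emph{$H$-local} if, at every vertex, the values ($x_t$ or $y_k$) of its neighbors lie in an interval of length $H$. Let $N_j$ be the largest number of edges in a $(\rho^j/\kappa_1)$-local subgraph. Then $N_0=|G|$ and $N_J\lesssim n$. If $N_{j+1}\ge\tau^2N_j$ for all $j<J$, then $|G|\lesssim n^{1+2/J}$ and we are done. Otherwise take the first $j$ with $N_{j+1}<\tau^2N_j$, and set $H=\rho^j/\kappa_1$.

Start from an $H$-local subgraph with $N_j$ edges. At every column, keep only the neighbors in a fullest interval of length $\rho H$. Then do the same at every row. The result is $\rho H$-local, so one of these two operations retains less than a fraction $\tau$ of its input. Let $F$ be the input to the first operation that does so. Then $F$ is $H$-local and
\[
|F|\ge\tau N_j\ge\tau^{2J}|G|\ge n^{-\gamma}|G| .
\]
The hypotheses are symmetric in rows and columns, so we may assume that this operation acts at the columns.

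Put $d=|F|/(4n)$. Delete the columns of degree less than $d$. Also delete those whose fullest interval holds more than a fraction $4\tau$ of their neighbors. Each rule removes at most $|F|/4$ edges. At least $2nd$ edges remain, and each remaining column $k$, of degree $d_k\ge d$, satisfies
\begin{equation}\label{eq:twoends}
\text{every interval of length $\rho H$ contains at most $4\tau d_k$ of its neighbors.}
\end{equation}

We must show that $d\lesssim n^{1/3+\gamma}$, so assume that $d\ge n^{1/3+\gamma}$. Locality and the gap condition give $n^{1/3+\gamma}\lesssim nH\lesssim n$. With a large constant $C_1$, define
\[
\Delta=C_1\left(\frac{n^{-4/3}}{H^2}+\frac1{nH}\right),\qquad \mu=\Delta nH\ge1 .
\]
For large $n$ we have $n^{-1}\le\Delta\le n^{-\gamma}$.

\emph{Step 2: rescaling.} For each remaining column $k$, fix one neighbor $t$. Let $(x_0,y_0)$ be the lower left corner of the square of the $H$-grid that contains $(x_t,y_k)$. Relative to this corner, define for $k$ and all of its neighbors
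\begin{align*}
\bar x_t&=\frac{x_t-x_0}{H(1+\lambda x_ty_0)}, &
\bar a_t&=\frac{a_t(1+\lambda x_0y_0)}{1+\lambda x_ty_0},\\
\bar y_k&=\frac{y_k-y_0}{H(1+\lambda x_0y_k)}, &
\bar b_k&=\frac{b_k}{1+\lambda x_0y_k}.
\end{align*}
Then $\bar x_t,\bar y_k=O(1)$ and $\bar a_t\asymp1$. On every edge, \eqref{eq:identity} gives
\[
|1+\lambda H^2\bar x_t\bar y_k-\bar a_t\bar b_k|\lesssim\lambda n^{-4/3}.
\]
Divide by $\lambda H^2\bar a_t$. For $C_1$ large, it follows that the point $z_t$ is within $\Delta$ of the line $\ell_k$, where
\[
z_t=\left(\frac{\bar x_t}{\bar a_t},\ \frac1{\lambda H^2\bar a_t}\right),
\qquad
\ell_k=\left\{(\xi,\zeta):\ \zeta+\bar y_k\,\xi=\frac{\bar b_k}{\lambda H^2}\right\}.
\]

Group the columns into \emph{blocks} according to their corner and the integer part of $\bar b_k/(\lambda H^2)$. The points adjacent to a block lie in a disc of bounded radius. Each row is adjacent to $O(1)$ blocks. Indeed, locality leaves $O(1)$ choices for the corner, and the integer part is then within $O(1)$ of $1/(\lambda H^2\bar a_t)$.

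Within a block, the maps $x_t\mapsto\bar x_t$ and $y_k\mapsto\bar y_k$ have derivatives of order $1/H$. If $z_t=(\xi,\zeta)$, then $\bar x_t=\xi/(\lambda H^2\zeta)$, with $\xi=O(1)$, $\lambda H^2\zeta\asymp1$ and $\lambda H^2=O(1)$. Hence
\begin{equation}\label{eq:sep}
|z_t-z_{t'}|\gtrsim|\bar x_t-\bar x_{t'}|\gtrsim|x_t-x_{t'}|/H .
\end{equation}
A square of side $\Delta$ therefore holds $O(\mu)$ points. The slopes are bounded and $c/(nH)$ apart, so the lines of a block split into $O(\mu)$ families with $\Delta$-separated directions.

\emph{Step 3: applying the two-ends inequality.} For a column $k$, count the points of its neighbors in each square of the $\Delta$-grid. There is a power of two $\nu\lesssim\mu$ such that the squares with count in $[\nu,2\nu)$ hold at least $cd_k/\log n$ of these points. Let $Y(\ell_k)$ be the set of those squares. Then
\[
\#Y(\ell_k)\gtrsim\frac{d_k}{\nu\log n},
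\]
so $\#Y(\ell_k)\ge\sigma/\Delta$ for a common value $\sigma\asymp d/(nH\log n)$.

We have $\Delta^\gamma\le n^{-\gamma^2}\le\rho^2$. By \eqref{eq:sep}, the points in the squares that meet a disc of radius $\Delta^\gamma$ have their $x_t$ in an interval of length $O(\rho^2H)\le\rho H$. By \eqref{eq:twoends}, the disc meets at most
\[
4\tau d_k/\nu\lesssim\tau\log n\;\#Y(\ell_k)
\]
squares of $Y(\ell_k)$. For large $n$ this is at most $\Delta^{1/(2J^2)}\#Y(\ell_k)$.

We may thus apply \eqref{eq:ww}, with $\epsilon_1=\gamma$ and $\epsilon_2=1/(2J^2)$, to the columns that share a block, a family and a value of $\nu$. If $n_B$ rows are adjacent to the block, the union contains at most $n_B/\nu$ squares. For these columns we obtain
\[
\sum_kd_k\lesssim n^\gamma\sigma^{-1/2}n_B\log n .
\]
Now sum over the $O(\log n)$ values of $\nu$, the $O(\mu)$ families and all blocks. Since $\sum_B n_B\lesssim n$, this gives $nd\lesssim n^{1+\gamma}\mu\sigma^{-1/2}\log^2n$. Equivalently,
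\[
d^{3/2}\lesssim n^\gamma(\log n)^{5/2}\,\mu\,(nH)^{1/2}.
\]
Finally, $n^{1/3}\lesssim nH\lesssim n$ implies
\[
\mu(nH)^{1/2}\lesssim n^{2/3}(nH)^{-1/2}+(nH)^{1/2}\lesssim n^{1/2}.
\]
Hence $d\lesssim n^{1/3+\gamma}$, and $|G|\le4n^{1+\gamma}d\lesssim n^{4/3+2\gamma}$.
\end{proof}

\subsection{Implications for $\psi_8$}\label{sec:psi8}

Let $\omega,\omega'\in\Omega_L$ with $\psi_8\neq\psi_8'$. The number $q$ is the conditional probability of $\mathsf{AN}$ given $\{\mathsf{AN},\mathsf U,\mathsf S\}$, an event of probability at least $\kappa^2$. Pinsker's inequality in each cell gives
\begin{equation}\label{eq:pinsker}
\KL(P^E_\omega\,\|\,P^E_{\omega'})\gtrsim\sum_{(t,k)\in E}(q_{tk}-q'_{tk})^2 .
\end{equation}
The right side is symmetric, so in bounding it we may assume that $\psi_8>\psi_8'$. Then $\psi_8-\psi_8'\le\lambda<1$. Set
\[
x_t=e^{-\theta_{t6}},\qquad y_k=e^{\delta_{k6}-\beta_6},\qquad
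a_t=x_te^{\theta'_{t6}},\qquad b_k=\eta\,y_ke^{\beta'_6-\delta'_{k6}} .
\]
These numbers are bounded above and below, because the logits are bounded and the parameters are centered. Since $x_ty_k=1/w$ and $a_tb_k=\eta w'/w$, equation \eqref{eq:q} gives
\[
|q_{tk}-q'_{tk}|\asymp|1+\lambda x_ty_k-a_tb_k| .
\]

Take an integer $1\le n\le L$. Sort the respondents by $\theta_{t6}$, and group them by their rank modulo $\lfloor T/(\kappa n)\rfloor+1$. This gives $O(T/n)$ groups of at most $n$ respondents. By the definition of $\Omega_L$, abilities within a group are more than $1/n$ apart. Group the items in the same way, and apply Lemma \ref{lem:count} to every pair of groups. We obtain
\begin{align}
\#\{(t,k):|q_{tk}-q'_{tk}|\le c\lambda n^{-2}\}&\le C\,TK\,n^{-2/3},\label{eq:few1}\\
\#\{(t,k):|q_{tk}-q'_{tk}|\le c\lambda n^{-4/3}\}&\le C_\gamma\,TK\,n^{-2/3+\gamma}.\label{eq:few2}
\end{align}

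\subsection{Pulling the quantitative results together}

\begin{theorem}\label{thm:quant}
Let $0<\kappa\le\kappa_0$, $1\le L\le\min(T,K)$, $0<h\le1$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] If $h\le cL^{-2/3}$, then $\cI(h)=0$. In fact, two vectors in $\Omega_L$ with $\psi_8=3/4$ and $\psi_8'=1/2$ are equivalent on some design with at least $hTK$ cells.
\item[(b)] If $h\ge CL^{-2/3}$, then $\cI(h)\ge ch^7TK$. On every design with at least $hTK$ cells, some estimator satisfies
\[
\sup_{\omega\in\Omega_L}\mathbb E_\omega(\hat\psi_8-\psi_8)^2\le\frac{C(T+K)\log(2TK)}{\cI(h)} .
\]
\item[(c)] If $h\ge C_\gamma L^{-2/3+\gamma}$, then $c_\gamma h^{5+\gamma}TK\le\cI(h)\le Ch^5TK$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Section \ref{sec:grid}, and the upper bound in (c) is \eqref{eq:band}.

For the lower bound in (b), choose $n\asymp h^{-3/2}$ so that the right side of \eqref{eq:few1} is at most $hTK/2$. The assumption on $h$ allows $n\le L$. At least $hTK/2$ observed cells then have $|q-q'|\gtrsim\lambda h^3$, and \eqref{eq:pinsker} gives the bound.

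For the lower bound in (c), use \eqref{eq:few2} in the same way, with a small exponent $\gamma'\le\gamma$ and $n\asymp h^{-3/(2-3\gamma')}$. At least $hTK/2$ observed cells have $(q-q')^2\gtrsim\lambda^2h^{8/(2-3\gamma')}$. Choose $\gamma'$ so that $8/(2-3\gamma')\le4+\gamma$.

The estimator is standard least squares over a net. Let $\pi_\omega\in\mathbb R^{8|E|}$ list the category probabilities of the observed cells. The set $\Omega_L$ has $O(T+K)$ bounded coordinates, and each probability is Lipschitz in them. So there is a finite $\mathcal N\subset\Omega_L$, with $\log|\mathcal N|\lesssim(T+K)\log(2TK)$, such that every $\omega\in\Omega_L$ has some $\omega_0\in\mathcal N$ with $\|\pi_\omega-\pi_{\omega_0}\|\le1$.

Let $\hat\omega\in\mathcal N$ minimize the Euclidean distance from $\pi_{\hat\omega}$ to the vector of response indicators. Write that vector as $\pi_\omega+Z$, and put $D=\|\pi_{\hat\omega}-\pi_\omega\|$. Comparison with $\omega_0$ gives
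\[
D^2\le1+2\langle Z,\pi_{\hat\omega}-\pi_{\omega_0}\rangle\le1+2W(D+1),
\]
where $W$ is the maximum of $|\langle Z,u\rangle|$ over at most $|\mathcal N|$ fixed unit vectors $u$. Hoeffding's inequality yields $\mathbb EW^2\lesssim\log(2|\mathcal N|)$, so $\mathbb ED^2\lesssim(T+K)\log(2TK)$. Every category has probability at least $\kappa^7$. Therefore
\[
\cI(h)\,(\hat\psi_8-\psi_8)^2\le\KL(P^E_\omega\,\|\,P^E_{\hat\omega})\le\kappa^{-7}D^2 . \qedhere
\]
\end{proof}

\begin{corollary}
Let $T=K=n$ be large, with $\kappa\le\kappa_0$ fixed.
\begin{enumerate}
\item[(a)] Let $L\le n^{1/5}$. On every design with at least $CL^{-2/3}n^2$ cells, $\psi_8$ can be estimated uniformly over $\Omega_L$ with mean squared error $O(n^{-1/15}\log n)$. On some design with at least $cL^{-2/3}n^2$ cells, every estimator has worst-case mean squared error at least $1/64$.
\item[(b)] Let $L=n$. On some design with at least $cn^{8/5}$ cells, two vectors in $\Omega_n$ with $\psi_8=3/4$ and $\psi_8'=1/2$ give laws at total variation distance at most $1/2$. For fixed $\gamma>0$, on designs with at least $n^{8/5+\gamma}$ cells, this distance tends to $1$ uniformly over pairs in $\Omega_n$ whose values of $\psi_8$ differ by at least a fixed positive amount.
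\end{enumerate}
\end{corollary}

\begin{proof}
In (a), Theorem \ref{thm:quant}(b) bounds the risk by $CL^{14/3}n^{-1}\log n$. The lower bound holds because the equivalent vectors of Theorem \ref{thm:quant}(a) differ by $1/4$ in $\psi_8$.

In (b), the first statement follows from \eqref{eq:band} with $h=cn^{-2/5}$ and Pinsker's inequality. For the second, Theorem \ref{thm:quant}(c) shows that the divergence tends to infinity. Category probabilities are bounded below, so the sum of the squared Hellinger distances over the cells also tends to infinity. The Hellinger affinity of the two product laws then tends to zero.
\end{proof}

Thus, within $\Omega_n$, order $n^{4/3}$ cells guarantee that $\psi_8$ is identified, while $n^{8/5+o(1)}$ cells are needed to guarantee that one administration separates two given vectors with clearly different $\psi_8$. Two questions are left open. We have not determined the threshold for uniformly consistent estimation when $L$ is close to $n$. At densities of exact order $L^{-2/3}$ above the threshold, we know only that $\cI(h)$ lies between $ch^7TK$ and $Ch^5TK$.

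\end{document}
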